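\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\imp#1#2{#1\rightarrow_p #2}
\def\enc{\mathit{enc}}
\def\dec{\mathit{dec}}
\def\crack{\mathit{crack}}
\def\send{\mathit{send}}
\def\recv{\mathit{recv}}
\def\claim{\mathit{claim}}
\def\Bad{\mathit{Bad}}
\def\iO{i\mathcal{O}}
\def\bits{\{0,1\}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\title{Primal implication and adaptively revealed keys:\\
a counterexample from obfuscation and LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal infon logic predicts what can be read from a collection of
keys and ciphertexts. We show that the prediction can fail for a
secure encryption scheme, with no key cycles, when the collection is
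chosen adaptively. Assuming indistinguishability obfuscation and the
hardness of learning with errors (LWE), we construct a
chosen-ciphertext secure scheme, with public parameters shared by all
keys, for which a polynomial-time adversary recovers an underivable
atom. So, for schemes with shared parameters, standard security does
not imply security in Panjwani's generalized selective decryption
game. Relative to an oracle we obtain a chosen-plaintext secure
counterexample with no assumptions and no shared parameters, whose
depth of key nesting grows arbitrarily slowly. We also prove that
Panjwani's security loss $n^{O(d)}$, for $n$ keys and depth $d$ up to
a small power of $n$, is optimal up to a constant factor in the
exponent for black-box reductions, including those that rewind.
\end{abstract}

\section{Introduction}

In the primal infon logic {\bf P} of Gurevich and Neeman \cite{GN}, a
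sequent $\Gamma\vdash\varphi$ says that a principal who holds the
items of information in $\Gamma$ can obtain $\varphi$ as well.
Conjunction and $\top$ have their usual rules, and implication has
the following two:
$$
\frac{\Gamma\vdash\psi}{\Gamma\vdash\imp{\varphi}{\psi}}\;,
\qquad\qquad
\frac{\Gamma\vdash\varphi\qquad\Gamma\vdash\imp{\varphi}{\psi}}
{\Gamma\vdash\psi}\;.
$$
Krupski \cite{Kr} reads $\imp{\varphi}{\psi}$ as the encryption of
$\psi$ under the key $\varphi$ and proves that {\bf P} is sound and
complete for this reading. His principals, like those of Dolev and
Yao \cite{DY}, apply only a fixed list of operations to strings. To
rely on the logic in a protocol one needs completeness against
arbitrary efficient computation: if the encryption is secure, an
underivable secret should stay secret.

\par\medskip\noindent
{\bf Example.} Alice chooses independent random keys, one of which is
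a secret $m$. In the commit phase she publishes some ciphertexts, say
$$
\Gamma=\{\imp{k_1}{k_3},\;\;\imp{k_2}{k_4},\;\;\imp{k_3}{m}\}.
$$
In the reveal phase Bob asks for a set $\Delta$ of keys. Alice hands
them over provided $\Gamma,\Delta\not\vdash m$, which she can check in
linear time \cite{GN}. Thus Bob may have $k_2$ but not $k_1$.

If Bob names $\Delta$ in advance, this policy is safe. We replace the
contents of the ciphertexts that he cannot open by zeros, one key
after another, and he does not notice. For a small $\Gamma$ we can
also guess $\Delta$. But suppose that $\Gamma$ is large and that Bob
computes $\Delta$ from the ciphertexts. Then we must know which
ciphertexts to replace before he has decided. Is this only a defect
of the proof, or can Bob really learn $m$? \fin

We show that, for a suitable secure encryption scheme and under
cryptographic assumptions, he can.

Contexts in which a key encrypts itself, directly or through other
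keys, are known to be dangerous (see \cite{GKW}), and we exclude them.
For acyclic contexts fixed in advance, the replacement argument above
goes back to Abadi and Rogaway \cite{AR}. Panjwani \cite{Pa} studied
the adaptive problem, for keys and encryptions of one key under
another, under the name {\em generalized selective decryption} (GSD).
He reduced it to chosen-plaintext security with a loss of
$O(n(2n)^d)$, where $n$ is the number of keys and $d$ is the length
of the longest chain of encryptions. Quasipolynomial reductions are
known for trees \cite{FJP,JKKKPW}. To our knowledge it has remained
open whether standard security implies GSD security on all acyclic
graphs.

The closest negative results are of two kinds. Kamath, Klein,
Pietrzak and Walter \cite{KKPW} prove superpolynomial lower bounds on
the loss; see also \cite{KKPWi} for garbled circuits. Their bounds for
GSD concern reductions that do not rewind the adversary, and they give
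no efficient attack. The restriction matters, since rewinding does
improve the reductions for related games \cite{HKK}. Efficient attacks
are known for {\em selective opening}, by Hofheinz, Rao and Wichs
\cite{HRW} and by Holmgren and Waters \cite{HW}. There a single layer
of ciphertexts carries correlated plaintexts, such as shares of a
secret. In our setting the atoms are independent, and Panjwani's
theorem rules out GSD attacks with a bounded number of layers.

In Section \ref{SEM} we define the adaptive game. Section \ref{GUARD}
contains the construction. It starts from the universal key of
\cite{Kr}, a backdoor operation $\crack$ that opens every ciphertext.
We let everybody use this operation through a guard. The guard asks
for a deep network of ciphertexts, checks a few of them against
revealed keys, and takes a weighted vote over the rest. The main point
is Lemma \ref{CONTRACT}: the influence of any one key on the vote
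decreases exponentially with the depth. In Section \ref{ATTACK} we
show that an adaptive adversary can satisfy the guard. It can do so
within the GSD game, and also in the two phases of the Example if
doubly encrypted messages are allowed.

In Section \ref{STANDARD} we prove the main result (Theorem
\ref{MAIN}). Assuming indistinguishability obfuscation and LWE, the
scheme can be made chosen-ciphertext secure, with the obfuscated guard
in the public parameters. In Section \ref{ORACLE} we give the guard as
an oracle. This removes both the assumptions and the parameters. It
shows that no relativizing proof extends Panjwani's theorem to a depth
that tends to infinity, and that black-box reductions, rewinding or
not, lose $n^{\Omega(d)}$ for $d$ between a large constant and a small
power of $n$ (Theorem \ref{LOSS}).

Several ingredients are borrowed. An obfuscated program that accepts
openings chosen by a hash function is the method of \cite{HRW,HW}.
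Testing some edges of a key graph and deciding by a threshold is used
in \cite{KKPW}. The underlying encryption follows \cite{SW,BZ}. Our
graph is a Nisan--Wigderson design \cite{NW}, and derandomizing the
tests so that few challenges are bad is an idea of \cite{HLR}. The new
part is the layered vote and its stability.

\section{Semantics for adaptive adversaries}\label{SEM}

Let $\lambda\ge 8$ be the security parameter. An {\em encryption
scheme} may have a setup algorithm. It is run once, and its output,
the public parameters, is given to all algorithms and adversaries.
Keys are uniform strings in $\bits^\lambda$. Encryption is randomized,
and $\dec(k,\enc(k,x))=x$ always holds. In our schemes $\enc$ needs
only a {\em public key} computed from $k$.

In the {\em chosen-plaintext} (CPA) game the adversary gets a public
key, names two messages of equal length, gets the encryption of a
random one of them and guesses which one it was. In the {\em
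chosen-ciphertext} (CCA) game it may also, at any time, have any
ciphertext other than this challenge decrypted. Its {\em advantage} is
$2\Pr[\mbox{the guess is correct}]-1$. A scheme is {\em secure} if
every efficient adversary has negligible advantage. A secure
public-key scheme is also secure as a symmetric scheme, because an
encryption oracle can be simulated from the public key.

We need only the infons given by the grammar
$\varphi::=p\mid(\imp{p}{\varphi})$, where $p$ ranges over atoms.

\begin{defin}\rm
The {\em key graph} of a context $\Gamma$ has an edge from $p$ to $p'$
whenever $p'$ occurs in $\psi$ for some subformula $\imp{p}{\psi}$ of
a member of $\Gamma$. The context is {\em acyclic} if this graph is.
Its {\em depth} is then the largest number of edges in a path. It is
{\em flat} if it consists of atoms and of implications $\imp{p}{p'}$
between atoms.
\end{defin}

\begin{defin}\label{GAME}\rm (Disclosure game.)
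Each atom $p$ gets an independent uniform value
$v(p)\in\bits^\lambda$. The adversary requests infons, each request
depending on the earlier answers. For $\varphi$ it receives
$v(\varphi)$, computed with fresh coins by
$$
v(\imp{p}{\psi})=\enc(v(p),v(\psi)).
$$
Let $\Gamma$ be the set of all its requests. The adversary {\em wins}
if it outputs an atom $m$ and the string $v(m)$, where $\Gamma$ is
acyclic, $m$ has no outgoing edges in the key graph, and
$\Gamma\not\vdash m$ in {\bf P}.
\end{defin}

For a flat context, $\Gamma\vdash m$ iff $m$ is reachable in the key
graph from a requested atom. So the game with flat contexts is the GSD
game, except that the adversary must compute $v(m)$ where GSD only
asks it to distinguish $v(m)$ from a random string. An adversary that
wins with overwhelming probability therefore breaks GSD security. The
reductions of \cite{Pa,FJP,JKKKPW} apply equally to schemes with a
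setup: they pass the parameters on to the adversary.

To prove underivability we use the fact that all rules of {\bf P} are
classically valid. If some Boolean valuation makes $\Gamma$ true and
$m$ false, with $\rightarrow_p$ read as material implication, then
$\Gamma\not\vdash m$.

\section{A guarded backdoor}\label{GUARD}

Fix a number of layers $d$ with $1\le d\le\lambda$. Put
$$
h=64\lambda^2,\qquad
q=\mbox{the least power of two that is at least }2\lambda h .
$$
Then $q=\Theta(\lambda^3)$, $h\le q/8$ and $2h/q\le 1/\lambda$.

\subsection*{Curves and tests}

Let $\Pi=\mathbb{F}_q^2$ be the set of {\em points}, and let
$o=(0,0)$. Let $C$ be the set of {\em curves}, that is, graphs of
polynomials of degree at most two over $\mathbb{F}_q$. There are $q^3$
curves. Each contains $q$ points, each point lies on $q^2$ curves, and
two distinct curves share at most two points. Call $S\subseteq\Pi$
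{\em large} if $|S|\ge hq/8$.

\begin{lem}\label{DESIGN}
If $S$ is not large, then fewer than $h$ curves contain $q/4$ or more
points of $S$.
\end{lem}
\proof If there were $h$ such curves, then
$$
|S|\;\ge\; \frac{hq}{4}-2\binom{h}{2}\;\ge\;\frac{hq}{4}-h^2
\;\ge\;\frac{hq}{8}.
$$
\fin

Let $t=\lfloor q/(2\lambda)\rfloor$, so $t\ge q/(4\lambda)$. Consider
a map $\tau$ that assigns a tuple $\tau(\sigma)\in\Pi^t$ to each
nonempty binary string $\sigma$ of length at most $\lambda$. For
$c\in\bits^\lambda$ the {\em test set} $T(c)$ consists of all entries
of the tuples $\tau(\sigma)$, where $\sigma$ is a nonempty prefix of
$c$. Thus
\begin{equation}\label{TSIZE}
|T(c)|\le q/2 .
\end{equation}
Say that $\sigma$ {\em misses} $S$ if no entry of $\tau(\sigma)$ is in
$S$. Call $\tau$ {\em good} if every large set is missed by fewer than
$q^2$ strings.

\begin{lem}\label{TESTS}
A map $\tau$ with uniform $q^2$-wise independent values is good with
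probability at least $1-2^{-q^2}$. If $\tau$ is good and $S$ is large,
then fewer than $q^2$ strings $c\in\bits^\lambda$ satisfy
$T(c)\cap S=\emptyset$. Given $S$ and access to $\tau$, they can be
listed in time polynomial in $\lambda$.
\end{lem}
\proof A given string misses a given large set with probability at
most
$$
\Bigl(1-\frac{h}{8q}\Bigr)^{t}\le e^{-h/(32\lambda)}
=e^{-2\lambda}\le 2^{-\lambda-3}.
$$
There are at most $2^{q^2}$ large sets, and at most
$2^{(\lambda+1)q^2}$ choices of $q^2$ distinct strings. So $\tau$
fails to be good with probability at most
$2^{q^2}\,2^{(\lambda+1)q^2}\,2^{-(\lambda+3)q^2}=2^{-q^2}$.

For $i=1,\ldots,\lambda$ list the strings of length $i$ all of whose
nonempty prefixes miss $S$. Each list is obtained by testing the
one-bit extensions of the previous one, and each has fewer than $q^2$
members. The last list is the required one. \fin

Such a random $\tau$ has a description of polynomial size and can be
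evaluated in polynomial time: take a random polynomial of degree less
than $q^2$ over the field with $q^{2t}\ge 2^{\lambda+1}$ elements.

\subsection*{Encryption with a universal key}

The scheme uses $\tau$ and three functions
$$
G:\bits^\lambda\to\bits^{2\lambda},\qquad
R:\bits^{2\lambda}\times\bits^{2\lambda}\to\bits^{5\lambda},\qquad
H:\bits^{\ell}\to\bits^\lambda ,
$$
where $\ell$ is specified below. It also uses a deterministic cipher
$(\mathsf{E},\mathsf{D})$ with keys of length $5\lambda$, such that
$\mathsf{D}(s,\mathsf{E}(s,x))=x$ and the length of $\mathsf{E}(s,x)$
depends only on $\lambda$ and $|x|$. These components are chosen in
Sections \ref{STANDARD} and \ref{ORACLE}. Until then they are
arbitrary.

Strings of length $2\lambda$ are called {\em labels}. The public key
of $k$ is its label $G(k)$. Users have no direct access to $R$. They
have a {\em box} $Z$ with three operations. The first two are
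$$
\send(a,r)=R(a,G(r)),\qquad \recv(k,b)=R(G(k),b).
$$
The third one, $\claim$, is defined in the next subsection. For a
uniform $r\in\bits^\lambda$ and $a=G(k)$ set
$$
\enc(k,x)=\bigl(a,\;G(r),\;\mathsf{E}(\send(a,r),x)\bigr).
$$
The first component of a ciphertext is its {\em address}. The
algorithm $\dec(k,(a,b,y))$ rejects if $a\ne G(k)$ and returns
$\mathsf{D}(\recv(k,b),y)$ otherwise.

The function $R$ is a universal key. The operation
$$
\crack(a,b,y)=\mathsf{D}(R(a,b),y)
$$
agrees with $\dec(k,\cdot)$ on all ciphertexts with address $G(k)$.

Let $\ell_1$ be the length of an encryption of a $\lambda$-bit string,
and $\ell_2$ the length of an encryption of an $\ell_1$-bit string.

\subsection*{The guard}

We attach keys to points and to curves, and encrypt the key of each
curve under the key of each of its points. Every such ciphertext is
wrapped in a second encryption, which is needed only for the two-phase
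attack. The following definitions describe data of this shape without
assuming that they were produced honestly.

\begin{defin}\rm
A {\em table} is a triple $B=(\alpha,\beta,e)$. Here $\alpha$ assigns
labels to points, $\beta$ assigns labels to curves, and $e$ assigns an
$\ell_2$-bit string to each pair $(u,\gamma)$ with $u\in\gamma\in C$.
The pair $(u,\gamma)$ is {\em correct} in $B$ if
\begin{enumerate}
\item $e'=\crack(e(u,\gamma))$ is an $\ell_1$-bit string with address
$\alpha(u)$, and
\item $k=\crack(e')$ is a $\lambda$-bit string with
$G(k)=\beta(\gamma)$.
\end{enumerate}
Let $S(B)$ be the set of points that occur in some incorrect pair.
\end{defin}

We test condition 2 only when condition 1 holds. So a test of
correctness evaluates $R(a,\cdot)$ only when $a$ is the address of
$e(u,\gamma)$ or $a=\alpha(u)$.

\begin{defin}\rm
A {\em dossier} $X$ consists of tables
$B_j=(\alpha_{j-1},\beta_j,e_j)$ and injections $\iota_j:\Pi\to C$ for
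$j=1,\ldots,d$, together with an $\ell_1$-bit string $e_{\rm out}$.
Put $\alpha_d=\beta_d\circ\iota_d$. We require that $\alpha_0$ be
injective, that $\alpha_j=\beta_j\circ\iota_j$ for $1\le j<d$ as well,
and that $e_{\rm out}$ have address $\alpha_d(o)$.
\end{defin}

Thus $\iota_j$ selects the curves of one layer that serve as the
points of the next. Tables and dossiers are encoded by distinct
strings of one polynomial length, which is the number $\ell$ above.

Given a dossier and initial weights $w_0:\Pi\to\bits$, define the {\em
weights} $w_j:\Pi\to[0,1]$ by
\begin{equation}\label{WEIGHT}
w_j(u)=\min\Bigl\{1,\;\frac{2}{q}\sum_{u'} w_{j-1}(u')\Bigr\},
\end{equation}
where the sum is over the points $u'\in\iota_j(u)$ for which
$(u',\iota_j(u))$ is correct in $B_j$. In computing this sum we never
test a pair with $w_{j-1}(u')=0$. The weights are multiples of
$q^{-d}$, so exact arithmetic takes polynomial time.

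The operation $\claim(X,W)$ takes a string $X$ and a list $W$ of
$d(q^4+q)$ keys, with repetitions allowed. A label is {\em opened} if
it equals $G(k)$ for some $k\in W$. We identify $\lambda$-bit strings
with the integers $0,\ldots,2^\lambda-1$. The operation has three
steps.

\begin{enumerate}
\item Reject unless $X$ is a dossier. Put $T_j=T(H(B_j))$. Reject
unless, for every $j$, the addresses of all $e_j(u,\gamma)$ and the
labels $\alpha_{j-1}(u)$ of all $u\in T_j$ are opened.

\item Reject unless, for every $j$, all pairs $(u,\gamma)$ with
$u\in T_j\cap\gamma$ are correct in $B_j$.

\item Compute the weights, starting from $w_0\equiv1$. If
$w_d(o)>H(X)/2^\lambda$, return $\crack(e_{\rm out})$. Otherwise
reject.
\end{enumerate}

\subsection*{One label can be ignored}

For a label $a$, let $w^a_j$ be the weights obtained from
$$
w^a_0(u)=\begin{cases}0,&\mbox{if }\alpha_0(u)=a,\\
1,&\mbox{otherwise.}\end{cases}
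$$
From now on $w_j$ denotes the weights obtained from $w_0\equiv 1$. Let
$Z_a$ be the box that uses $w^a_j$ in place of $w_j$ in step 3 and is
otherwise the same as $Z$.

\begin{lem}\label{BLIND}
If the labels $a$ and $b$ are outside the range of $G$, then $Z_a$
does not evaluate $R(a,b)$ on any input.
\end{lem}
\proof In $\send$ and $\recv$ one argument of $R$ is in the range of
$G$. We show that $\claim$ never evaluates $R(a,\cdot)$. Step 1 does
not use $R$. In step 2 the first argument of $R$ is always an opened
label, so it differs from $a$.

In step 3 the first argument is an opened label or a label
$\alpha_j(u)$ with $w^a_j(u)>0$. This includes the final call of
$\crack$, which is made only if $w^a_d(o)>0$. If $j=0$, then
$\alpha_0(u)\ne a$ by the definition of $w_0^a$. If $j>0$, then some
pair $(u',\iota_j(u))$ is correct. Hence
$\alpha_j(u)=\beta_j(\iota_j(u))$ is in the range of $G$ and differs
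from $a$. \fin

\begin{lem}\label{CONTRACT}
Let $X$ be a dossier in which none of the sets $S(B_j)$ is large. Then
for every label $a$
$$
0\le w_d(o)-w^a_d(o)\le\lambda^{-d}.
$$
\end{lem}
\proof The first inequality holds because (\ref{WEIGHT}) is monotone.
Put $U_0=\{u\mid\alpha_0(u)=a\}$, and for $j\ge1$ put
$$
U_j=\{u\in\Pi \mid |\iota_j(u)\cap S(B_j)|\ge q/4\}.
$$
Since $\alpha_0$ is injective, $|U_0|\le1$. Since $\iota_j$ is
injective, Lemma \ref{DESIGN} gives $|U_j|<h$.

We prove by induction that $w_j(u)=w_j^a(u)=1$ for $u\notin U_j$. For
$j=0$ this is the definition. Let $j\ge 1$ and $u\notin U_j$. The
curve $\iota_j(u)$ has more than $3q/4-h\ge q/2$ points outside
$S(B_j)\cup U_{j-1}$. Each of them contributes 1 to the sum in
(\ref{WEIGHT}) for both systems of weights. So both weights of $u$
equal 1.

It follows that $w_j$ and $w^a_j$ differ at fewer than $h$ points. The
two sums in (\ref{WEIGHT}) are over the same set, and taking the
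minimum with 1 does not increase distances. So at each point the
difference is at most $(2/q)\|w_{j-1}-w^a_{j-1}\|_1$. Therefore
$$
\|w_j-w_j^a\|_1\;\le\;\frac{2h}{q}\,\|w_{j-1}-w^a_{j-1}\|_1
\;\le\;\frac1\lambda\,\|w_{j-1}-w^a_{j-1}\|_1 .
$$
Finally, $\|w_0-w_0^a\|_1\le1$. \fin

We can now name the values of $H$ that might make $Z$ and $Z_a$
differ.

\begin{defin}\label{BAD}\rm
Fix a label $a$. For a table $B$ with $S(B)$ large, put
$$
\Bad(B)=\{c\in\bits^\lambda\mid T(c)\cap S(B)=\emptyset\}.
$$
For a dossier $X$ in which no $S(B_j)$ is large, put
$$
\Bad(X)=\{c\in\bits^\lambda\mid w^a_d(o)\le c/2^\lambda<w_d(o)\}.
$$
For all other $Y\in\bits^\ell$ put $\Bad(Y)=\emptyset$. The {\em
parts} of a dossier $X$ are the strings $B_1,\ldots,B_d$ and $X$
itself.
\end{defin}

The sets $\Bad(Y)$ do not depend on $H$. This is the reason why a
dossier lists the injections $\iota_j$ explicitly. If $\tau$ is good,
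Lemmas \ref{TESTS} and \ref{CONTRACT} give
\begin{equation}\label{BADSIZE}
|\Bad(Y)|\le\max\{q^2,\;\lceil 2^\lambda\lambda^{-d}\rceil\}
\quad\mbox{for all }Y.
\end{equation}

\begin{lem}\label{AGREE}
The boxes $Z$ and $Z_a$ can differ only on calls $\claim(X,W)$ in
which $X$ is a dossier and $H(Y)\in\Bad(Y)$ for some part $Y$ of $X$.
\end{lem}
\proof Suppose that $X$ is a dossier with no such part. Steps 1 and 2
are the same in both boxes, so assume that they do not reject. Then
$T(H(B_j))\cap S(B_j)=\emptyset$ for every $j$. As
$H(B_j)\notin\Bad(B_j)$, no $S(B_j)$ is large. Now
$H(X)\notin\Bad(X)$ and $w_d^a(o)\le w_d(o)$ imply that the comparison
in step 3 has the same outcome in both boxes. \fin

\section{Recovering an underivable infon}\label{ATTACK}

Take atoms $x_{0,u}$ for $u\in\Pi$, atoms $y_{j,\gamma}$ for
$1\le j\le d$ and $\gamma\in C$, and two more atoms $z$ and $m$. Their
number is
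\begin{equation}\label{NUMBER}
n=q^2+dq^3+2=O(\lambda^{10}).
\end{equation}
We call the atoms $x_{0,u}$ {\em sources}.

\begin{lem}\label{WIN}
There are two adversaries, running in polynomial time with access to
$G,H,\tau,\mathsf{E},\mathsf{D}$ and $Z$, that win the disclosure game
whenever the labels of the sources are pairwise distinct.
\begin{itemize}
\item[(a)] The first requests a flat context with $n$ atoms and depth
$d+1$.
\item[(b)] The second requests a fixed context $\Gamma_0$ of depth
$d+2$, and then a single set of atoms.
\end{itemize}
In both cases the recovered atom $m$ is not even a classical
consequence of the requests.
\end{lem}
\proof (a) The adversary first requests $\imp{p}{z}$ for every atom
$p\ne z,m$. The address of the answer is the label of $v(p)$. It also
picks a key $k_0$ of its own. Then, for $j=1,\ldots,d$, it does the
following.

\begin{enumerate}
\item Request $\imp{x_{j-1,u}}{y_{j,\gamma}}$ for all
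$u\in\gamma\in C$, and encrypt the answer under $k_0$ to get
$e_j(u,\gamma)$. With the labels of the atoms $x_{j-1,u}$ and
$y_{j,\gamma}$ this forms a table $B_j$.

\item Compute $T_j=T(H(B_j))$.

\item Choose an injection $\iota_j$ from $\Pi$ to the curves disjoint
from $T_j$. This is possible, because by (\ref{TSIZE}) there are at
least $q^3-(q/2)q^2\ge q^2$ such curves. Let $x_{j,u}$ be another name
for the atom $y_{j,\iota_j(u)}$.
\end{enumerate}

It then requests $\imp{x_{d,o}}{m}$ and takes the answer as
$e_{\rm out}$. If the sources have distinct labels, these data form a
dossier $X$. Finally it requests the atoms $x_{j-1,u}$ for all
$1\le j\le d$ and $u\in T_j$, puts their values and $k_0$ into $W$,
and outputs $m$ together with $\claim(X,W)$.

All required labels are opened and all pairs are correct. So all
weights equal 1, which exceeds $H(X)/2^\lambda$. The box returns
$\crack(e_{\rm out})=v(m)$.

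The key graph is layered and has depth $d+1$, and $m$ is a sink.
Declare the following atoms false: $m$, all $x_{d,u}$, and all
$x_{j-1,u}$ with $1\le j\le d$ and $u\notin T_j$. Declare all others
true. Since each $\iota_j$ is injective, the requested atoms are true.
The infons $\imp{p}{z}$ and $\imp{x_{d,o}}{m}$ are true as well.
Consider a request $\imp{x_{j-1,u}}{y_{j,\gamma}}$ with $y_{j,\gamma}$
false. Then $\gamma$ is in the image of $\iota_j$, so it is disjoint
from $T_j$. As $u\in\gamma$, the atom $x_{j-1,u}$ is false. Thus all
requests are true and $m$ is false.

(b) Let $L_0$ be the set of sources, let
$L_j=\{y_{j,\gamma}\mid\gamma\in C\}$ for $1\le j\le d$, and let
$L_{d+1}=\{m\}$. For $1\le j\le d+1$, $p\in L_{j-1}$ and $p'\in L_j$,
add a new atom $s_{p,p'}$, which we call a {\em switch}. The context
$\Gamma_0$ consists of the infons $\imp{p}{z}$ from (a) and of all
infons
$$
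\imp{s_{p,p'}}{(\imp{p}{p'})}.
$$
It is acyclic and has depth $d+2$.

After receiving $v(\Gamma_0)$ the adversary computes
$B_1,T_1,\iota_1,\ldots,B_d,T_d,\iota_d$ with no further requests. It
proceeds as in (a), but for $e_j(u,\gamma)$ it takes the value of the
displayed infon with $p=x_{j-1,u}$ and $p'=y_{j,\gamma}$. It then asks
at once for the atoms requested in (a) and for the switches $s_{p,p'}$
of the implications $\imp{p}{p'}$, $p'\ne z$, requested in (a). With
the switch of $\imp{x_{d,o}}{m}$ it removes the outer encryption and
obtains $e_{\rm out}$. The other keys received form $W$. Again
$\claim(X,W)=v(m)$.

Extend the valuation from (a) by making exactly the requested switches
true. Then all requests are true and $m$ is false. \fin

\section{Hiding the universal key}\label{STANDARD}

In this section security and indistinguishability are against
circuits of polynomial size. We use the following tools.

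\medskip\noindent{\em Obfuscation.} An indistinguishability obfuscator
$\iO$ is a probabilistic polynomial-time algorithm that turns a
circuit into one computing the same function. Obfuscations of two
circuits of equal size that compute the same function are
indistinguishable. See \cite{JLS} for a construction.

\medskip\noindent{\em Hash functions that avoid a given function.} We
use the following theorem of Peikert and Shiehian \cite{PS}; see also
\cite{HW}. Assume LWE. For all polynomials $\ell$ and $M$ there is a
polynomial-time family $H_\kappa:\bits^{\ell}\to\bits^\lambda$, with
an efficient generator of ordinary keys $\kappa$, that has this
property. For every circuit $f:\bits^\ell\to\bits^\lambda$ of size at
most $M$ there is a distribution of {\em $f$-avoiding} keys,
indistinguishable from ordinary ones, for which with overwhelming
probability
\begin{equation}\label{AVOID}
H_\kappa(Y)\ne f(Y)\quad\mbox{for all }Y\in\bits^\ell .
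\end{equation}
This is called somewhere statistical correlation
intractability.\footnote{The output length of the construction is a
fixed polynomial in its security parameter. Output length $\lambda$ is
obtained by running it with a small power of $\lambda$ as the
parameter and padding the output with zeros.}

\medskip\noindent{\em Consequences of one-way functions.} LWE gives
one-way functions, and hence three more tools. The first is a
length-doubling pseudorandom generator. The second is a puncturable
pseudorandom function $R_K$ (see \cite{SW}). From $K$ and an argument
$\xi$ one can compute a {\em punctured key} that evaluates $R_K$
everywhere except at $\xi$. For $\xi$ independent of $K$, the value
$R_K(\xi)$ is pseudorandom given this key. The third is a
deterministic cipher for messages of any length that is {\em one-time
CCA secure}, that is, CCA secure when the challenge is the only
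encryption made with the key. A pseudorandom pad followed by a
one-time authentication tag is such a cipher \cite{CS}.

\begin{theo}\label{MAIN}
Assume indistinguishability obfuscation for polynomial-size circuits
and the hardness of LWE. There is a CCA secure public-key encryption
scheme, with public parameters shared by all keys, for which
polynomial-time adversaries win the disclosure game with overwhelming
probability in each of two ways:
\begin{itemize}
\item[(a)] with a flat context of depth $\lambda+1$, so that the
scheme is not GSD secure;
\item[(b)] with a fixed context of depth $\lambda+2$, followed by a
single set of atoms.
\end{itemize}
\end{theo}

\proof {\em The scheme.} Use Section \ref{GUARD} with $d=\lambda$. Let
$G$ be the pseudorandom generator, $R=R_K$ the puncturable function,
and $(\mathsf{E},\mathsf{D})$ the one-time CCA secure cipher.

For a good $\tau$, (\ref{BADSIZE}) now reads $|\Bad(Y)|\le q^2$. Given
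$K$, $\tau$ and the label $a$, the set $\Bad(Y)$ can be listed in
polynomial time. For a table we compute $S(B)$ and apply Lemma
\ref{TESTS}. For a dossier we compute the sets $S(B_j)$ and the two
weights. So there are circuits $f_1,\ldots,f_{q^2}$, depending on
$K,\tau,a$, with
\begin{equation}\label{COVER}
\Bad(Y)\subseteq\{f_1(Y),\ldots,f_{q^2}(Y)\}\quad\mbox{for all }Y.
\end{equation}
Their size is bounded by a polynomial $M$. They do not evaluate $H$,
so $M$ can be fixed before the hash family is chosen. Let $H=H_\kappa$
come from the family for $\ell$ and $M$.

The setup algorithm samples $K$, an ordinary key $\kappa$ and a
$q^2$-wise independent $\tau$. It publishes $\tau$, $\kappa$ and
$\iO(Z)$. The circuit for $Z$, and all circuits obfuscated below, are
padded to one polynomial size.

\medskip{\em The attacks.} For independent uniform $k,k'$ the
probability that $G(k)=G(k')$ is negligible. Otherwise comparison with
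a fresh output of $G$ would distinguish its outputs from uniform
strings. So the sources have distinct labels with overwhelming
probability, and Lemma \ref{WIN} gives (a) and (b).

\medskip{\em CCA security.} We pass through five games and show that
each step changes the advantage negligibly.

\smallskip
Game 0 is the CCA game. Let $a=G(k)$ be the public key and let
$(a,b,\mathsf{E}(s,x))$ be the challenge, where $b=G(r)$ and
$s=R_K(a,b)$. We let the challenger compute $s$ directly from $K$. It
answers a decryption query with address $a$ by $\crack$ and rejects
other queries. This does not change the game, and now $k$ and $r$ are
used only to compute $a$ and $b$.

\smallskip
In Game 1 the labels $a$ and $b$ are uniform and independent. The
change is negligible because $G$ is pseudorandom. Except with
probability $2\cdot2^{-\lambda}+2^{-q^2}$, both labels are now outside
the range of $G$ and $\tau$ is good.

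\smallskip
In Game 2 the setup obfuscates $Z_a$ instead of $Z$. To compare it
with Game 1, fix $K$, $a$, $b$ and a good $\tau$, and take circuits
$f_i$ as in (\ref{COVER}). Given these values, the rest of either game
can be simulated efficiently from the public parameters. So it
suffices to show that $(\kappa,\iO(Z))$ and $(\kappa,\iO(Z_a))$ are
indistinguishable.

For $V\in\{Z,Z_a\}$ and $0\le i\le q^2$ define a box $V^{(i)}$. It
rejects $\claim(X,W)$ if $X$ is a dossier and $H_\kappa(Y)=f_{i'}(Y)$
for some part $Y$ of $X$ and some $i'\le i$. On all other inputs it
agrees with $V$. Thus $V^{(0)}=V$. As in the boosting argument of
\cite{HW}, we treat one $f_i$ at a time. Start from
$(\kappa,\iO(V^{(i-1)}))$ and make three changes.
\begin{enumerate}
\item Replace $\kappa$, both in the parameters and in the circuit, by
an $f_i$-avoiding key. The two kinds of keys are indistinguishable,
and the circuit is built efficiently from $\kappa$.
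\item Replace $V^{(i-1)}$ by $V^{(i)}$. By (\ref{AVOID}) they compute
the same function with overwhelming probability, so their obfuscations
are indistinguishable.
\item Replace $\kappa$ by an ordinary key again.
\end{enumerate}
After $3q^2$ changes we have passed from $(\kappa,\iO(V))$ to
$(\kappa,\iO(V^{(q^2)}))$. By Lemma \ref{AGREE} and (\ref{COVER}), the
boxes $Z^{(q^2)}$ and $Z_a^{(q^2)}$ compute the same function for
every $\kappa$. Their obfuscations are indistinguishable, which joins
the two chains. The total number of changes is polynomial, so Games 1
and 2 are indistinguishable.

\smallskip
In Game 3 the circuit $Z_a$ contains the key punctured at $(a,b)$ in
place of $K$. When $a$ and $b$ are outside the range of $G$, Lemma
\ref{BLIND} shows that its function is unchanged. So the obfuscations
are indistinguishable. The challenger answers a query $(a,b',y)$ with
the punctured key if $b'\ne b$, and by $\mathsf{D}(s,y)$ if $b'=b$.
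These answers are the same as before.

\smallskip
In Game 4 the string $s$ is uniform. Game 3 uses $K$ only through the
punctured key and $s=R_K(a,b)$, and $(a,b)$ is independent of $K$. So
this change is negligible too.

\smallskip
In Game 4 the key $s$ is independent of the public parameters. It is
used to encrypt one message and to decrypt strings other than the
resulting ciphertext. The advantage is therefore negligible, by the
one-time CCA security of $(\mathsf{E},\mathsf{D})$. \fin

\com In part (b) Alice follows the policy of the Example and Bob
learns her secret. The same attack concerns secret sharing. Regard
$v(\Gamma_0)$ as public, the values of the atoms other than $m$ as
shares, and a set $\Delta$ of atoms as authorized when
$\Gamma_0,\Delta\vdash m$. This is a variant of Yao's computational
secret sharing (see \cite{JKKKPW}) in which a conjunction is
implemented by double encryption. With the scheme of Theorem
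\ref{MAIN}, an unauthorized coalition chosen after the public part is
seen recovers the secret.

\section{Depth and black-box reductions}\label{ORACLE}

Let $d=d(\lambda)$ be computable in time polynomial in $\lambda$, with
$1\le d\le\lambda/\log_2\lambda$. Then $2^{-\lambda}\le\lambda^{-d}$.
For each $\lambda$ choose $G$, $R$ and $H$ uniformly and independently,
and fix a good $\tau$. Let $\mathsf{E}$ be the one-time pad on messages
of at most $5\lambda$ bits. This suffices for the construction, as
$\ell_1=5\lambda$. The oracle $\Omega$ gives access to $G$, $H$,
$\tau$ and $Z$ for all $\lambda$, but not to $R$.

Relative to $\Omega$, the scheme of Section \ref{GUARD} is efficient
and has no setup. Two given sources have the same label with
probability at most $2\cdot2^{-\lambda}$. So, on average over
$\Omega$, the adversaries of Lemma \ref{WIN} fail with probability at
most $q^42^{-\lambda}$. All constants hidden in $O(\cdot)$ below are
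absolute.

\begin{lem}\label{IDEAL}
Let a CPA adversary of unlimited computing power make at most $Q$
queries to $\Omega$, where $Q\ge1$. Let $\delta(\Omega)$ be its
advantage for a fixed oracle. Then
$$
\mathbb{E}\,[\delta(\Omega)^2]\le Q\,\lambda^{O(1)-d}.
$$
\end{lem}
\proof We first bound $|\mathbb{E}\,\delta(\Omega)|$. The parts of
$\Omega$ for other values of $\lambda$ are independent of the game and
can be treated as coins of the adversary. Let $a=G(k)$ and $b=G(r)$ be
the labels in the challenge.

Replace $a$ and $b$ by independent uniform labels. Given the labels,
the game can be simulated with $Q'\le Q\lambda^{O(1)}$ evaluations of
$G$, counting those made by $Z$. The two versions can be coupled so
that they differ only if $k=r$ or one of these evaluations is at $k$
or $r$. So their statistical distance is at most
$(2Q'+1)2^{-\lambda}$.

Next replace $Z$ by $Z_a$. We may assume that a call of $\claim$
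evaluates $H$ on all parts of its dossier. Then $H$ is evaluated at
most $(d+1)Q$ times in total. By Lemma \ref{AGREE}, the games are
identical until some evaluation gives $H(Y)\in\Bad(Y)$. Fix everything
except $H$, which fixes the sets $\Bad(Y)$, and sample the values of
$H$ as they are needed. By (\ref{BADSIZE}), this event has probability
at most
$$
(d+1)\,Q\,(\lambda^{-d}+q^22^{-\lambda}).
$$

Except with probability $2\cdot2^{-\lambda}$, both labels are outside
the range of $G$. By Lemma \ref{BLIND}, the uniform string $R(a,b)$ is
then used only as the pad of the challenge, and the advantage is zero.
Adding the errors, we get
$|\mathbb{E}\,\delta(\Omega)|\le Q\lambda^{O(1)-d}$.

Now consider a second adversary. It first simulates the whole CPA game
for the given one, with a key of its own. It then runs the given
adversary afresh in the real game, and flips the answer iff the guess
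in the simulation was wrong. It makes $O(Q)$ queries. For a fixed
oracle it is correct with probability
$$
\Bigl(\frac{1+\delta}{2}\Bigr)^2+\Bigl(\frac{1-\delta}{2}\Bigr)^2
=\frac{1+\delta^2}{2}.
$$
The bound just proved, applied to this adversary, gives the lemma.
\fin

Fix $\lambda$, and let $n$ be as in (\ref{NUMBER}). A {\em black-box
reduction with $Q$ calls and advantage $\varepsilon$} is an algorithm
with oracle access to an encryption scheme and to the next-message
function of an adversary, both for this $\lambda$. It may choose the
adversary's coins and rewind it at will, and it makes at most $Q\ge1$
calls. It must have CPA advantage at least $\varepsilon$ in absolute
value whenever the adversary wins the disclosure game with probability
at least $1/2$, using flat contexts with $n$ atoms and depth $d+1$.
The CPA game may be the public-key one or the symmetric one.

\begin{theo}\label{LOSS}
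Let $d$ be as above.
\begin{itemize}
\item[(a)] If $d(\lambda)\to\infty$, there is an oracle relative to
which some public-key scheme without setup is CPA secure against
uniform polynomial-time adversaries, while a polynomial-time adversary
wins the disclosure game with overwhelming probability using flat
contexts of depth $d+1$.
\item[(b)] For all sufficiently large $\lambda$, every black-box
reduction with $Q$ calls and advantage $\varepsilon$ satisfies
$Q/\varepsilon\ge\lambda^{d/2-O(1)}$. This is $n^{\Omega(d)}$ as soon
as $d$ exceeds an absolute constant.
\end{itemize}
\end{theo}
\proof (a) Fix a uniform polynomial-time adversary and a positive
integer $i$. Since $d\to\infty$, Lemma \ref{IDEAL} and Markov's
inequality give
$\Pr[\,|\delta(\Omega)|>\lambda^{-i}\,]\le\lambda^{-2}$ for large
$\lambda$. By the Borel--Cantelli lemma, almost surely
$|\delta(\Omega)|\le\lambda^{-i}$ for all but finitely many $\lambda$.
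There are countably many adversaries and integers $i$, so the scheme
is CPA secure for almost every $\Omega$. By the same argument, for
almost every $\Omega$ the adversary of Lemma \ref{WIN}(a) fails with
probability at most $\lambda^2q^42^{-\lambda}$ for all large
$\lambda$. Take an oracle with both properties.

(b) For large $\lambda$ and at least half of the oracles, the
adversary of Lemma \ref{WIN}(a) wins with probability at least $1/2$.
Run the reduction with this adversary and our scheme. Each call, on
any history and any coins, is answered with $\lambda^{O(1)}$ queries
to $\Omega$. Encryption queries of the symmetric game are answered
from the public key. Lemma \ref{IDEAL} gives
$\varepsilon^2/2\le Q\lambda^{O(1)-d}$. Hence
$(Q/\varepsilon)^2\ge Q/\varepsilon^2\ge\lambda^{d-O(1)}$. The last
claim follows from (\ref{NUMBER}). \fin

For $d=\lfloor\lambda/\log_2\lambda\rfloor$ the loss is
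$2^{n^{\Omega(1)}}$. In the other direction, Panjwani's reduction is
black-box and loses $n^{O(d)}$. So his bound has the right form, and
the condition $d\to\infty$ in (a) cannot be replaced by a constant
depth.

\com The scheme of Theorem \ref{MAIN} needs an honest setup, since the
holder of $K$ can read every ciphertext. We removed the setup only
relative to an oracle, and we do not know whether there is a
counterexample with neither. Our schemes were also designed to fail.
They show that adaptive completeness of {\bf P} is an additional
requirement on encryption, and they give no attack on any scheme in
use.

\end{document}
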